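\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathscr B}
\newcommand{\D}{\mathscr D}
\newcommand{\dd}{\mathbf d}
\newcommand{\vv}{\mathbf v}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\pwlg}{pwlg}
\DeclareMathOperator{\pwlh}{pwlh}
\DeclareMathOperator{\LogE}{LogE}

\title{Comparing Approximations of Ratio Objectives:\\
A Short Proof that LogE Overestimates Linear Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Fravel, Hildebrand, Goedert, Travis and
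Pierson~\cite{fravel} that compares two approximations of an increasing function
of a ratio. Its content is that their logarithmic embedding (LogE) overestimates
the piecewise-linear interpolant. We prove this in a few lines from one algebraic
identity, without linear programming or calculus. The theorem is printed as a set
containment, which is a different assertion and can fail. The same identity gives
a counterexample and an exact criterion for that containment.
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
\text{Maximize}\quad\sum_{j=1}^m\phi\Big(\frac{y_j}{z_j}\Big)
\qquad\text{s.t.}\quad(\mathbf x,\mathbf y,\mathbf z)\in\mathscr S,
\end{equation}
in which $\phi$ is nondecreasing and $\mathscr S$ is described by mixed integer
linear constraints that imply $y_j\ge0$ and $z_j>0$. One may approximate a term of
the objective by interpolating in the ratio $r=y/z$, or by interpolating in the
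$(y,z)$-plane. The first choice has familiar error bounds but retains the
nonconvex equation $y=rz$. The second gives a mixed integer linear model. Our
subject is the relation between the two.

\subsection{Background on the LogE Theorem}

In~\cite{fravel}, the set $\mathscr S$ describes districting plans, $y_j/z_j$ is
the share of a group of voters in district $j$, and $\phi$ is a probit curve. The
LogE model of that paper covers the domain of $(y,z)$ by trapezoids and selects
one of them with a logarithmic number of binary variables, in the manner of Vielma
and Nemhauser~\cite{vielma}.

The one theorem in the body of~\cite{fravel} (Theorem~12, Section~5.1) is
introduced there as the statement that LogE overestimates the piecewise-linear
approximation. This is also the conclusion of its proof in Appendix~F, which is
the only earlier proof known to us. That argument has seven auxiliary statements.
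It computes barycentric coordinates, finds the optimal bases of a four-variable
linear program, and shows that the optimal value along a ray is smallest on the
inner or outer edge of a trapezoid. It then writes the value on those edges as a
rational function of $r$ and studies the sign of its second derivative.

\subsection{Projective Methods used for Ratio Objectives}

Passing from $(y,z)$ to $y/z$ rescales the weights of a convex combination by the
denominators. This fact is classical~\cite[Section~2.3.3]{boyd}. It is closely
tied to the Charnes--Cooper transformation~\cite{charnes}, it drives the
convexification theorem of He, Liu and Tawarmalani~\cite[Theorem~1]{he}, and in
computer graphics it is known as perspective-correct interpolation~\cite{low}.
Our Lemma~\ref{lem:identity} is a rearrangement of it, as is the edge formula
in~\cite[Appendix~F]{fravel}. Parallel segments joining two rays were used by
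Belotti~\cite{belotti} to describe envelopes of monomials. We do not need to
invoke any result from these works.

\subsection{Contributions}

Our simplification is to exhibit one feasible solution of the LogE constraints
rather than analyze an optimal one. Every point of a trapezoid lies on a segment
parallel to its bases, and interpolating along that segment already gives an
overestimate (Theorem~\ref{thm:over}). This removes the linear program, the
minimization along rays, and the concavity analysis. The conclusion holds at every
point of the domain and for all nonnegative breakpoints, whereas the proof
in~\cite{fravel} takes angles in $[0,\pi/4]$.

\paragraph{On the Statement of the Theorem.}
The formula displayed in~\cite[Theorem~12]{fravel} is, in the notation of
Section~\ref{sec:models},
\begin{equation}\label{eq:printed}
\pwlg(\phi)\ \subseteq\ \proj(\LogE).
\end{equation}
Read literally, it asks LogE to attain the interpolated value exactly. This does
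not follow from an overestimate, and it is false under the stated hypotheses
(Example~\ref{ex:counter}), so no proof of the verbatim statement exists. We prove
that \eqref{eq:printed} holds with no further hypothesis when the equation defining
the objective variable in LogE is written with ``$\le$'', a change that does not
affect the maximization. For the model with equality, we determine precisely when
\eqref{eq:printed} is true (Theorem~\ref{thm:exact}).

\subsection{Outline}

Section~\ref{sec:models} defines the two approximations. Section~\ref{sec:over}
proves the overestimate. Section~\ref{sec:exact} settles the literal containment,
and Section~\ref{sec:conclusions} concludes.

\section{Approximation Models for a Single Ratio}\label{sec:models}

Fix breakpoints $0\le b_0<\dots<b_K$, a nondecreasing function
$\phi\colon[b_0,b_K]\to\R$, and radii $0<\rho\le R$ (written $\sqrt{\check s}$ and
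$\sqrt{\hat s}$ in the construction of~\cite{fravel}). Put
\[
n_k=\sqrt{1+b_k^2},\qquad \dd^k=\frac{(b_k,1)}{n_k},\qquad
I_k=\Big[\frac{\rho}{n_k},\frac{R}{n_k}\Big].
\]
Note that $n_0<\dots<n_K$, and that the segment from $\rho\dd^k$ to $R\dd^k$
consists of the points $q(b_k,1)$ with $q\in I_k$. For $k=1,\dots,K$, define the
$k$th \emph{sector} and the $k$th increment by
\[
P_k=\conv\{\rho\dd^{k-1},R\dd^{k-1},\rho\dd^k,R\dd^k\},\qquad
\Delta_k=\phi(b_k)-\phi(b_{k-1})\ge0.
\]
The domain of $(y,z)$ is any set $\B\subseteq P_1\cup\dots\cup P_K$. Write
$\D=\{y/z\mid(y,z)\in\B\}$ and $\psi(y,z)=\phi(y/z)$.

\begin{definition}[Piecewise-Linear Approximation]
Let $L$ be the interpolant
\[
L(r)=\phi(b_{k-1})+\frac{r-b_{k-1}}{b_k-b_{k-1}}\,\Delta_k
\qquad\text{for }r\in[b_{k-1},b_k].
\]
Its graph and hypograph over $\D$ are denoted by $\pwlg(\phi)$ and $\pwlh(\phi)$.
\end{definition}

\begin{definition}[Logarithmic Embedding~\cite{fravel}]
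Label the sectors by distinct codes
$\boldsymbol\omega^1,\dots,\boldsymbol\omega^K\in\{0,1\}^\ell$ such that
consecutive codes differ in one bit. Let $V$ be the set of all vertices of
sectors. Let $V^i_c$ consist of those $\vv\in V$ for which every sector with
vertex $\vv$ has $i$th bit $c$. The set $\LogE$ consists of all
$(y,z,f,\boldsymbol\delta,\boldsymbol\lambda)$ with $(y,z)\in\B$,
$\boldsymbol\delta\in\{\boldsymbol\omega^1,\dots,\boldsymbol\omega^K\}$ and
$\boldsymbol\lambda\in\R_+^V$ that satisfy
\begin{subequations}
\begin{gather}
f=\sum_{\vv\in V}\lambda_\vv\psi(\vv),\label{eq:obj}\\
(y,z)=\sum_{\vv\in V}\lambda_\vv\vv,\qquad
\sum_{\vv\in V}\lambda_\vv=1,\label{eq:comb}\\
\sum_{\vv\in V^i_0}\lambda_\vv\le1-\delta_i,\qquad
\sum_{\vv\in V^i_1}\lambda_\vv\le\delta_i\qquad(i=1,\dots,\ell).\label{eq:code}
\end{gather}
\end{subequations}
In this case we call $f$ a \emph{LogE value} at $(y,z)$; a point may have many.
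Replacing ``$=$'' by ``$\le$'' in \eqref{eq:obj} defines $\LogE^{\le}$. Finally,
$\proj$ is the map $(y,z,f,\boldsymbol\delta,\boldsymbol\lambda)\mapsto(y/z,f)$.
\end{definition}

\section{Comparison of LogE and PWL via Chords}\label{sec:over}

A \emph{chord} of $P_k$ is a segment from $p(b_{k-1},1)$ to $q(b_k,1)$, where
$p\in I_{k-1}$ and $q\in I_k$. Interpolating along it with weight $t\in[0,1]$
gives
\begin{equation}\label{eq:chord}
(y,z)=(1-t)\,p\,(b_{k-1},1)+t\,q\,(b_k,1),\qquad f=\phi(b_{k-1})+t\Delta_k.
\end{equation}

\begin{lemma}[Chord Identity]\label{lem:identity}
If \eqref{eq:chord} holds and $(y,z)\in\B$, then $f$ is a LogE value at $(y,z)$
and
\begin{equation}\label{eq:identity}
f-L\Big(\frac yz\Big)=\Delta_k\,\frac{t(1-t)(p-q)}{z}.
\end{equation}
\end{lemma}

\begin{proof}
Each end of the chord is a convex combination of the vertices on its ray, and
$\psi$ is constant on rays. This gives weights $\boldsymbol\lambda$ on the
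vertices of $P_k$ that satisfy \eqref{eq:obj} and \eqref{eq:comb}. They satisfy
\eqref{eq:code} with $\boldsymbol\delta=\boldsymbol\omega^k$, because no vertex of
$P_k$ lies in $V^i_{1-\delta_i}$.

By \eqref{eq:chord}, we have $y/z=b_{k-1}+(tq/z)(b_k-b_{k-1})$ with
$0\le tq/z\le1$. Hence $f-L(y/z)=\Delta_k(t-tq/z)=\Delta_k\,t(z-q)/z$, and
$z-q=(1-t)(p-q)$.
\end{proof}

\begin{theorem}[LogE Overestimates PWL]\label{thm:over}
At every $(y,z)\in\B$ there is a LogE value $f\ge L(y/z)$. Consequently,
\[
\pwlg(\phi)\ \subseteq\ \pwlh(\phi)\ \subseteq\ \proj(\LogE^{\le}).
\]
\end{theorem}

\begin{proof}
Choose $k$ with $(y,z)\in P_k$. Then $(y,z)=\alpha\dd^{k-1}+\beta\dd^k$ with
$\alpha,\beta\ge0$ and $s=\alpha+\beta\in[\rho,R]$, since this is true of the
vertices and is preserved by convex combinations. Thus \eqref{eq:chord} applies
with
\[
t=\beta/s,\qquad p=s/n_{k-1},\qquad q=s/n_k.
\]
As $p\ge q$, Lemma~\ref{lem:identity} gives a LogE value $f\ge L(y/z)$. In
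$\LogE^{\le}$, every smaller value of $f$ is feasible as well.
\end{proof}

\begin{remark}
The point $(y,z)$ is not moved, so the theorem applies simultaneously to all terms
of any feasible solution of \eqref{eq:problem}. The optimal value of the LogE
model is therefore at least that of the piecewise-linear model with the same
breakpoints.
\end{remark}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85]
\draw[->] (0,0) -- (6.6,0) node[below] {$z$};
\draw[->] (0,0) -- (0,4.4) node[left] {$y$};
\draw[fill=blue!8] (10:2) -- (10:5.5) -- (45:5.5) -- (45:2) -- cycle;
\draw (0,0) -- (10:6.1) node[right] {$y/z=b_{k-1}$};
\draw (0,0) -- (45:6.1) node[right] {$y/z=b_k$};
\draw[very thick,blue] (10:3.8) -- (45:3.8);
\draw[very thick,red,dashed] (3.2,0.564) -- (3.2,3.2);
\fill (3.2,1.70) circle (2.5pt) node[right] {$\,(y,z)$};
\end{tikzpicture}
\caption{Two chords through a point of $P_k$. The solid chord is parallel to the
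bases, always exists, and overestimates $L$. The dashed chord has $p=q$ and
reproduces $L$, but it need not fit inside the sector.}
\end{figure}

\section{Exact Containment}\label{sec:exact}

We now keep the equality in \eqref{eq:obj}. To rule values out, we need the
converse of the first assertion of Lemma~\ref{lem:identity}. It is the standard
property of Gray codes behind~\cite{vielma}.

\begin{lemma}\label{lem:converse}
Every LogE value arises from a chord as in \eqref{eq:chord}.
\end{lemma}

\begin{proof}
Let $\boldsymbol\delta=\boldsymbol\omega^k$, and let $\vv\in V$ not be a vertex of
$P_k$. The sectors with vertex $\vv$ carry either one code or two codes that
differ in one bit. Since $\boldsymbol\delta$ is not among these codes, it differs
from them in a bit $i$ on which they agree. Then $\vv\in V^i_{1-\delta_i}$, and
\eqref{eq:code} forces $\lambda_\vv=0$. So $\boldsymbol\lambda$ is supported on
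the vertices of $P_k$, and grouping its entries by ray gives \eqref{eq:chord}.
\end{proof}

\begin{theorem}[Criterion for Containment]\label{thm:exact}
Let $(y,z)\in\B$ and $r=y/z$. If $b_{k-1}<r<b_k$ and $\Delta_k>0$, then $L(r)$ is
a LogE value at $(y,z)$ if and only if
\begin{equation}\label{eq:fit}
\frac{\rho}{n_{k-1}}\ \le\ z\ \le\ \frac{R}{n_k}.
\end{equation}
In all other cases $L(r)$ is a LogE value at $(y,z)$. Hence \eqref{eq:printed}
holds if and only if, whenever $\Delta_k>0$, each $r\in\D\cap(b_{k-1},b_k)$ is the
ratio of some point of $\B$ satisfying \eqref{eq:fit}.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:identity} and~\ref{lem:converse}, we must decide whether
\eqref{eq:identity} vanishes for some chord through $(y,z)$. At least one chord
passes through this point, by the proof of Theorem~\ref{thm:over}. If $r$ is a
breakpoint, then $t\in\{0,1\}$ and \eqref{eq:identity} vanishes.

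If $b_{k-1}<r<b_k$, then every such chord belongs to $P_k$ and has $0<t<1$. So
\eqref{eq:identity} vanishes exactly when $\Delta_k=0$ or $p=q$. The equality
$p=q$ forces $z=p=q\in I_{k-1}\cap I_k$, which is \eqref{eq:fit}. Conversely,
under \eqref{eq:fit} we may take $p=q=z$ and $t=(r-b_{k-1})/(b_k-b_{k-1})$.
\end{proof}

\begin{example}[Failure of the Literal Containment]\label{ex:counter}
Let $\phi$ be strictly increasing, for instance a probit curve. Take
$(b_0,b_1,b_2)=(0,\tfrac34,1)$, $\ell=1$, $\rho=10$ and $R=12$. The point
$(3,10)=6\dd^0+5\dd^1$ is interior to $P_1$, and its norm $\sqrt{109}$ lies
strictly between the radii. Let $\B$ be a small square centered at this point.
Then $\B$ lies in both the cover and the open annulus, and
$\D\subseteq[b_0,b_2)$, so the hypotheses of~\cite[Theorem~12]{fravel} hold.

For $k=1$, condition \eqref{eq:fit} reads $10\le z\le9.6$. Thus
$(0.3,L(0.3))$ belongs to $\pwlg(\phi)$ but not to $\proj(\LogE)$. This remains so
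if $\B$ is enlarged to the whole cover.
\end{example}

A slightly wider annulus always restores the containment.

\begin{corollary}\label{cor:widen}
Let $\kappa=\max_k n_k/n_{k-1}$.
\begin{enumerate}
\item[(a)] Suppose $\B$ is the whole cover, with or without its points on the ray
$y/z=b_K$. Then \eqref{eq:printed} holds if $R/\rho\ge\kappa$. For strictly
increasing $\phi$, this condition is also necessary.
\item[(b)] For any $\B$, the containment \eqref{eq:printed} holds once the sectors
are rebuilt with radii $\rho/\kappa$ and $\kappa R$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Condition \eqref{eq:fit} has a solution $z$ exactly when
$R/\rho\ge n_k/n_{k-1}$. For such a $z$, the chord with $p=q=z$ contains a point of
$\B$ of each ratio in $(b_{k-1},b_k)$.

(b) The new sectors contain the old ones. Every point of the old sector $P_k$
satisfies
\[
\frac{\rho/\kappa}{n_{k-1}}\le\frac{\rho}{n_k}\le z\le\frac{R}{n_{k-1}}
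\le\frac{\kappa R}{n_k},
\]
which gives \eqref{eq:fit} for the new radii.
\end{proof}

\begin{remark}
The triangle inequality gives $n_k-n_{k-1}\le b_k-b_{k-1}$, so
$\kappa\le1+\max_k(b_k-b_{k-1})$. The widening is therefore small on a fine grid.
The criterion also explains why the containment is visible
in~\cite[Figure~4]{fravel}. There $\rho^2=100$, $R^2=1000$, $0\le r\le0.55$ and
$y^2+z^2=300$, so that $\rho/n_{k-1}\le10<z<27<R/n_k$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The comparison between LogE and linear interpolation is governed by the sign of
$p-q$ in \eqref{eq:identity}.
\begin{enumerate}
\item \textbf{Overestimation}: The chord parallel to the bases of a sector has
$p\ge q$. This proves the inequality needed for dual bounds.
\item \textbf{Containment}: Exact agreement inside a sector with $\Delta_k>0$
requires a chord with $p=q$. Such a chord exists precisely under \eqref{eq:fit}.
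\end{enumerate}

\subsection{Future Work}

A version of LogE for sums of several ratios is suggested in~\cite{fravel}. It
would be useful to know which covers give an overestimate in that setting while
keeping the number of vertices small.

\end{document}
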